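# A Law of the Iterated Logarithm for Simulation Optimization in Continuous Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the error along a single run of a simulation optimization algorithm, when the objective lies between two polynomial envelopes in the maximum norm. We show that the best almost sure rate is $\sigma\sqrt{\log\log n/n}$, and we determine how its constant grows with the dimension $d$. The growth is a step function of the ratio $\rho$ between the envelopes. It is exponential for $\rho\ge3$. As $\rho$ falls below $3,\ 5/3,\ 7/5,\dots$, it becomes $d^{1/2},\ d^{1/4},\ d^{1/6},\dots$, up to a factor $\log d$. The steps below $3$ cannot be seen in the expected error, whose constant is $d^{1/2+o(1)}$ for every $1<\rho<3$.

## 1 Introduction

This paper concerns simulation optimization with continuous decision variables (CSO), in which an objective on a $d$-dimensional cube is minimized from $n$ observations with noise level $\sigma$. We work in the model of Du and Hong (2025). There, the optimality gap at $x$ lies between $\tilde M\|x-x^*\|_\infty^\alpha$ and $M\|x-x^*\|_\infty^\alpha$, and the objective is otherwise arbitrary.

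Most complexity results for CSO fix the budget and then select a hard problem. Shamir (2013) proved a lower bound of order $n^{-1/2}$ for strongly convex objectives, and Locatelli and Carpentier (2018) treated non-convex ones. For the envelope model, Du and Hong (2025, 2026) bounded the expected error from below by the larger of a term of order $\sigma/\sqrt n$ and an exponentially small term. The algorithm of Bartlett et al. (2019) attains the rate $n^{-1/2}$ up to powers of $\log n$. Its constant counts the near-optimal cells of a partition and can be exponential in $d$. Carpentier et al. (2026) attained this rate without logarithms for convex objectives in one dimension.

A user, however, has one problem and watches one run. The lower bounds above do not describe that run, because their hard problem changes with $n$. Almost sure rates are available for particular methods, such as stochastic approximation (Pelletier, 1998) and blind random search (Zhou and Spall, 2026). Iterated logarithms also govern best-arm identification among finitely many alternatives (Jamieson et al., 2014). To our knowledge, the corresponding question for the envelope model has not been asked: *how small can an algorithm keep its error along the whole run, and how does the answer depend on the dimension?*

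We show that the optimal order is $\sigma\sqrt{\log\log n/n}$. The constant in front depends on the envelope ratio $\rho=(M/\tilde M)^{1/\alpha}$ through infinitely many thresholds, the first of which appear in Table 1.

| Envelope ratio $\rho$ | $[3,\infty)$ | $[\frac53,3)$ | $[\frac75,\frac53)$ | $[\frac97,\frac75)$ | $\cdots$ |
|---|---|---|---|---|---|
| Almost sure constant | $e^{\Theta(d)}$ | $d^{1/2}$ | $d^{1/4}$ | $d^{1/6}$ | $\cdots$ |

Table 1: Growth of the optimal constant. The polynomial entries hold up to a factor $\log d$.

For the mean of scalar observations, the same standard deviation governs both the expected error and the law of the iterated logarithm. In CSO the two constants separate. When $\rho<5/3$, the almost sure constant is smaller by a power of $d$.

The proofs borrow several ideas. Reweighting candidates to survive false answers comes from searching with lies (Rivest et al., 1980) and generalized binary search (Nowak, 2011). For nearest neighbor search in the maximum norm, Indyk (2001) used a dichotomy between dense balls and separators, and Andoni et al. (2008) used product measures with rapidly decaying levels. Singer and Vondrák (2015) hid an optimum inside a multiplicative error by concentration of measure. Randomizing infinitely many scales to obtain one hard problem follows Antos and Lugosi (1998). The new geometric content is in Lemmas 1 and 4, which locate the thresholds from the two sides.

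## 2 Problem Formulation

The problem is $\min_{x\in\mathcal X}y(x)$, where $\mathcal X=[0,1]^d$ and $y$ is Borel measurable. We write $\|\cdot\|$ for the maximum norm and $B(x,r)$ for its closed balls.

**Assumption 1.** *For given $\alpha>0$ and $M>\tilde M>0$, there is an $x^*\in\mathcal X$ such that*
$$\tilde M\|x-x^*\|^\alpha\le y(x)-y(x^*)\le M\|x-x^*\|^\alpha,\qquad x\in\mathcal X.$$

This is the shape condition of Du and Hong (2025). It makes $x^*$ the unique minimizer and permits discontinuities elsewhere. Both $x^*$ and $y(x^*)$ are unknown. If $y(x^*)$ were known, an exact observation would reveal the distance to $x^*$ up to the factor $\rho=(M/\tilde M)^{1/\alpha}>1$.

**Assumption 2.** *An observation at $x$ is $Y(x)=y(x)+\varepsilon(x)$. Given $x$, the noise is independent of the past and satisfies $\mathbb E e^{s\varepsilon(x)}\le e^{s^2\sigma^2/2}$ for all real $s$, where $\sigma>0$.*

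Let $\mathcal C$ be the class of problems satisfying Assumptions 1 and 2 with given $d,\alpha,M,\tilde M,\sigma$. Algorithms may use these five parameters.

**Assumption 3.** *For every $n$, the next sampled solution $x_{n+1}$ and the current recommendation $\hat x_n\in\mathcal X$ are measurable functions of the first $n$ observations and an independent random seed $U$.*

Such an algorithm runs without a preset budget. Our lower bounds allow any recommendation, while our algorithm recommends only solutions that it has sampled. We measure a run by the random variable
$$\Lambda=\limsup_{n\to\infty}\frac{y(\hat x_n)-y(x^*)}{\sigma\sqrt{\log\log n/n}}.$$

Throughout, $b_1,b_2,C,C_1$ are positive constants that depend **only on $\alpha$ and $\rho$**. The value of $C$ may change between occurrences.

## 3 Main Results

For $1<\rho<3$, let $m\ge1$ be the unique integer with
$$\frac{2m+3}{2m+1}\le\rho<\frac{2m+1}{2m-1},\tag{1}$$
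and put $\overline\Gamma=d^{1/m}$ and $\underline\Gamma=d^{1/m}/\log^2(ed)$. For $\rho\ge3$, put $\overline\Gamma=\lceil4\rho\rceil^d$ and $\underline\Gamma=2^d$.

**Theorem 1.**

1. *There is an algorithm satisfying Assumption 3 such that, on every problem in $\mathcal C$, $\Lambda\le b_2\overline\Gamma^{1/2}$ with probability one.*
2. *For every algorithm satisfying Assumption 3, there is a problem in $\mathcal C$ with $\mathcal N(0,\sigma^2)$ noise on which $\Lambda\ge b_1\underline\Gamma^{1/2}$ with probability one.*

Under (1), the optimal constant is therefore $d^{1/(2m)}$ up to a factor of order $\log(ed)$. The problem in the second part does not depend on $n$. In particular, no algorithm has error $O(n^{-1/2})$ almost surely on every problem in $\mathcal C$.

The same exponents give the cost of a high-confidence guarantee. Let $n^*(\epsilon,\delta)$ be the least budget with which some algorithm has $\mathbb P(y(\hat x_n)-y(x^*)>\epsilon)\le\delta$ throughout $\mathcal C$.

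**Corollary 1.** *Fix $\mathcal C$. For all sufficiently small $\epsilon$ and $\delta$,*
$$b_1\underline\Gamma\ \le\ \frac{n^*(\epsilon,\delta)}{\sigma^2\epsilon^{-2}\log(1/\delta)}\ \le\ b_2\overline\Gamma.$$

Thus, when $\rho<5/3$, additional confidence costs much less than checking the $d$ coordinates one at a time. For comparison, standard arguments show that the exponent for the expected error does not depend on $m$.

**Proposition 1.** *Fix $\mathcal C$ with $1<\rho<3$ and $d\ge2$. For all sufficiently large $n$,*
$$b_1\sigma\sqrt{\frac dn}\le\inf_{\rm alg}\sup_{\mathcal C}\mathbb E[y(\hat x_n)-y(x^*)]\le b_2\sigma\sqrt{\frac{d\log(ed)}n}.$$

The proof of Theorem 1 turns on one quantity. Given a distribution of candidate optima, what fraction of them can one question be sure to contradict? Lemma 1 shows that a fraction of order $d^{-1/m}$ is available unless the candidates are already concentrated. Lemmas 2 and 3 turn this into a search that survives a comparable fraction of wrong estimates. Lemma 4 gives a distribution for which little more is available. Lemmas 5 and 6 plant that distribution at infinitely many scales and show that the noise conceals infinitely many of them. The appendices contain the complete proofs.

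The results have three limitations. The logarithmic gap in $d$ remains, and for $\rho\ge3$ we establish exponential growth without identifying its base. The algorithm saves observations, but its computation is exponential in $d$. Finally, the statements are asymptotic for fixed $d$. Our bound on the budget is dominated by the term in Corollary 1 only once $\log(1/\delta)$ is at least of order $d\log d$.

In summary, a single run pays an iterated logarithm over the minimax rate, and the dimension dependence of its constant changes at each of the ratios $3,5/3,7/5,\dots$

## Appendix A: Proof of the Upper Bound

Dividing $y$, $\sigma$ and $\epsilon$ by $\tilde M$ changes none of the statements. In all appendices we therefore take $\tilde M=1$ and $M=\rho^\alpha$.

### A.1 Splitting a Distribution of Candidates

Assume (1), and fix $\rho'$ with $\rho<\rho'<\frac{2m+1}{2m-1}$. Put
$$\lambda=\tfrac1{48},\qquad\theta=\tfrac12\left[1+(m-\tfrac12)(\rho'-1)\right]<1.$$
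Let $J$ be the least integer with $\theta^J\le\lambda$, and let $p=d^{-1/m}/(16J)$.

Fix a ball $Q_0\subseteq\mathcal X$ of radius $R\le1/4$. A *question* is a pair $(x,r)$ with $x\in\mathcal X$ and $\lambda R\le r\le R$. For this question, a point $z$ is *near* if $\|z-x\|\le r$ and *far* if $\|z-x\|\ge\rho'r$.

**Lemma 1.** *For every probability measure $\mu$ on $Q_0$, at least one of the following holds.*

*(a) For some question, the near points and the far points each have mass at least $p$.*

*(b) For some $x\in\mathcal X$, $\mu(B(x,\lambda R))\ge1/2$.*

*Proof.* Suppose that (a) fails. Let $Q=B(c,r)\subseteq Q_0$ satisfy $r\ge\lambda R$ and $\mu(Q)\ge1/2$. We show that $Q$ contains a ball of radius $\theta r$ and mass at least $\mu(Q)-1/(2J)$. Applying this $J$ times, starting from $Q_0$, gives (b).

Let $a=(\rho'-1)r$, so that $(m-\frac12)a<r$. For each coordinate $i$, define
$$P_i^\pm=\{z\in Q:\pm(z_i-c_i)\ge a/2\}.$$
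Since $r+a/2<2r\le1/2$, at least one of the points $c\pm(r+a/2)e_i$ lies in $\mathcal X$. For the question with this center and radius $r$, one of $P_i^+,P_i^-$ consists of near points and the other of far points. Hence there is a sign $s_i$ with $\mu(P_i^{s_i})<p$.

For a set $I$ of coordinates and $1\le k\le m$, define
$$S_k(I)=\{z\in Q:\ s_i(z_i-c_i)\ge(k-\tfrac12)a\text{ for some }i\in I\}.$$
Let $K=\lfloor1/(4p)\rfloor\ge1/(8p)$. We claim that
$$\mu(S_k(I))<p\quad\text{whenever }|I|\le K^{k-1}.\tag{2}$$
The case $k=1$ was just proved. Suppose (2) holds for some $k<m$, and let $|I|\le K^k$. Dividing $I$ into $K$ groups gives $\mu(S_k(I))\le Kp\le1/4$. Thus $\mu(Q\setminus S_k(I))\ge1/4\ge p$.

Define $x\in Q$ by
$$x_i=c_i+s_i\left[(k-\tfrac12)a-r\right]\ \ (i\in I),\qquad x_i=c_i\ \ (i\notin I).$$
If $z\in Q\setminus S_k(I)$, then $-(k-\frac12)a\le s_i(z_i-x_i)<r$ for all $i\in I$, so $z$ is near for $(x,r)$. If $z\in S_{k+1}(I)$, then $s_i(z_i-x_i)\ge r+a=\rho'r$ for some $i\in I$, so $z$ is far. Since (a) fails, $\mu(S_{k+1}(I))<p$. This proves (2).

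Now divide all $d$ coordinates into groups of size at most $K^{m-1}$. By (2),
$$\mu(S_m(\{1,\dots,d\}))\le\lceil d/K^{m-1}\rceil p\le p+8^{m-1}dp^m\le\frac1{8J}.$$
Every other point of $Q$ satisfies $-r\le s_i(z_i-c_i)\le(m-\frac12)a$ for all $i$. These inequalities define a ball of radius $\theta r$ inside $Q$. ∎

### A.2 Searching with False Answers

Let $\mathcal Z\subseteq Q_0$ be finite, with an unknown target $z^\circ\in\mathcal Z$. Each question is answered "near" or "far". The answer "near" *contradicts* the far points, and "far" contradicts the near points. An answer is *false* if it contradicts $z^\circ$.

**Lemma 2.** *There is a deterministic strategy that asks*
$$T_0=\lceil2(\log|\mathcal Z|+d\log2)/p\rceil+2d+1$$
*questions and returns a point of $\mathcal X$. If at most $d$ answers are false, this point is within $3\lambda R$ of $z^\circ$.*

*Proof.* Give each point of $\mathcal Z$ weight one, and halve its weight whenever it is contradicted. In each round, apply Lemma 1 to the normalized weights. If (a) holds, ask that question. Otherwise ask $(x,\lambda R)$ from (b), and *record* $x$ if the answer is "near". At the end, return a coordinatewise median of the records, or an arbitrary point if there are none.

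The total weight never increases, and each round without a record multiplies it by at most $1-p/2$. It starts at $|\mathcal Z|$ and stays at least $2^{-d}$ because of $z^\circ$. Hence at least $2d+1$ rounds produce a record. All but at most $d$ of the records are within $\rho'\lambda R<3\lambda R$ of $z^\circ$. These form a strict majority, so the median has the same property. ∎

### A.3 Halving the Search Region

We choose a small $\tau>0$, depending only on $\alpha$ and $\rho$, such that
$$4^{-\alpha}+2\tau\le2^{-\alpha}.\tag{3}$$
If $\rho<3$, we put $\rho_1=(\rho+\rho')/2$ and also require $\tau\le\lambda$ and
$$\rho^\alpha(1+\tau/\lambda)^\alpha+2\tau\lambda^{-\alpha}<\rho_1^\alpha<(\rho'-\tau/\lambda)^\alpha-2\tau\lambda^{-\alpha}.\tag{4}$$

At radius $R$, an estimate of $y(x)$ is *bad* if its error exceeds $\tau R^\alpha$. A *$(T,L)$-halving procedure* receives $c\in\mathcal X$ and $R$, requests $T$ estimates, and returns one of the points that it has estimated. It must return a point within $R/2$ of $x^*$ whenever $x^*\in B(c,R)$ and fewer than $L$ estimates are bad.

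**Lemma 3.** *(a) For every $\rho$ and $R$, there is a $(\lceil4\rho\rceil^d,1)$-halving procedure.*

*(b) Under (1), for $R\le1/4$, there is a $(T,d)$-halving procedure with $T\le Cd^{1+1/m}$.*

*Proof.* Suppose that a list of points contains one with optimality gap at most $(R/4)^\alpha$, and that all their values are known to within $\tau R^\alpha$. By (3), the apparently best point has gap at most $(R/2)^\alpha$, so it is within $R/2$ of $x^*$. It suffices to produce such a list.

(a) Divide $B(c,R)\cap\mathcal X$ into $\lceil4\rho\rceil^d$ congruent boxes and estimate $y$ at their centers. One center is within $R/(4\rho)$ of $x^*$.

(b) Choose a ball $Q_0\subseteq\mathcal X$ of radius $R$ containing $B(c,R)\cap\mathcal X$. Divide it into $\lceil1/\tau\rceil^d$ congruent cubes, and let $\mathcal Z$ be the set of their centers. Some $z^\circ\in\mathcal Z$ is within $\tau R$ of $x^*$.

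The median of $2d+1$ estimates at one point has error at most $\tau R^\alpha$. Let $\bar y$ be such a median at $c$. Then $\bar y-y(x^*)\in[-\tau R^\alpha,(\rho^\alpha+\tau)R^\alpha]$. Hence one of the guesses
$$v=\bar y-k\tau R^\alpha,\qquad k=0,\dots,\lceil\rho^\alpha/\tau\rceil,$$
is within $\tau R^\alpha$ of $y(x^*)$.

For each guess, run the strategy of Lemma 2. To answer $(x,r)$, request a new estimate $\hat y(x)$ and say "near" exactly when $\hat y(x)-v\le(\rho_1r)^\alpha$. Consider the accurate guess and an estimate that is not bad, and recall that $R\le r/\lambda$.

- If $z^\circ$ is near, then $(\hat y(x)-v)/r^\alpha$ is at most the left side of (4).
- If $z^\circ$ is far, then this ratio is at least the right side of (4).

So only bad estimates produce false answers. The run with the accurate guess therefore returns a point within $(3\lambda+\tau)R\le R/12$ of $x^*$. Its gap is at most $(R/4)^\alpha$ because $\rho<3$.

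Finally, evaluate the output of each run by a median of $2d+1$ estimates. There are at most $C$ runs, and $T_0\le Cd^{1+1/m}$. ∎

### A.4 Proof of Theorem 1, Part 1

Let each estimate be the mean of $N$ new observations. Given the past, it is bad with probability at most $\beta=2\exp(-N\tau^2R^{2\alpha}/(2\sigma^2))$. By a union bound over sets of $L$ indices, the probability that at least $L$ of the $T$ estimates are bad is at most $(T\beta)^L$. This is at most $\delta'$ when
$$N=\left\lceil\frac{2\sigma^2}{\tau^2R^{2\alpha}}\left(\log(2T)+\frac1L\log\frac1{\delta'}\right)\right\rceil.\tag{5}$$

Define $\mathrm{Run}(j,\delta)$ as follows. Start at the center of $\mathcal X$. For $i=1,\dots,j$, apply a halving procedure to the current point with $R=2^{-i}$ and $\delta'=2^{i-j-1}\delta$. Use Lemma 3(b) if $\rho<3$ and $i\ge2$, and Lemma 3(a) otherwise. With probability at least $1-\delta$, the output has gap at most $(\rho2^{-j-1})^\alpha$.

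Every step with $i\ge2$ has $T/L\le C\overline\Gamma$. Summing the costs $TN$ given by (5), the number of observations is deterministic and at most
$$C\sigma^2\,\overline\Gamma\,4^{\alpha j}\log(1/\delta)+C'\left(4^{\alpha j}+\log(1/\delta)\right).\tag{6}$$
Here $C'$ may depend on $\mathcal C$, but not on $j$ or $\delta$.

The algorithm performs $\mathrm{Run}(j,j^{-2})$ for $j=2,3,\dots$ and recommends the latest output, or $x_1$ before the first output. By the Borel–Cantelli lemma, almost surely only finitely many runs fail. Let $n_j$ be the time at which run $j$ ends. For large $j$, (5) and (6) give
$$\sigma^24^{\alpha j}\le n_j<n_{j+1}\le C\sigma^2\,\overline\Gamma\,4^{\alpha j}\log j.$$
If run $j$ succeeds and $n_j\le n<n_{j+1}$, then
$$\frac{n\,[y(\hat x_n)-y(x^*)]^2}{\sigma^2\log\log n}\le C\,\overline\Gamma\,\frac{\log j}{\log\log n_j}.$$
The last ratio tends to one, which proves the claim. ∎

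## Appendix B: Proof of the Lower Bound

### B.1 A Distribution That Is Hard to Split

**Lemma 4.** *There are a finitely supported probability measure $\mu$ on $[-1,1]^d$, a continuous function $h$ on $\mathbb R^d$ with $0\le h(u)\le\rho(\|u\|+1)$, and a number $0<\gamma\le2/\underline\Gamma$ with the following properties.*

*(a) Every ball of radius less than $1$ has mass at most $\min\{\gamma,1/2\}$.*

*(b) For every $u$, $\ \mu\{z:h(u)\notin[\|u-z\|,\rho\|u-z\|]\}\le\gamma$.*

*Proof.* If $\rho\ge3$, let $\mu$ be uniform on $\{-1,1\}^d$, with $h(u)=\|u\|+1$ and $\gamma=2^{-d}$. At most one vertex is at distance less than $1$ from any given point, which gives (a). For every vertex, $\|u-z\|\le h(u)\le\|u-z\|+2$. So the event in (b) forces $\|u-z\|<1$, and (b) follows.

Now assume (1). Put $q=(2\log d/d)^{1/m}$, and note that $q(1+\log d)\le2/\underline\Gamma$. If $d\le2$ or $q(1+\log d)>1$, then $2/\underline\Gamma\ge1$, and the preceding $\mu$ and $h$ work with $\gamma=1$. Otherwise $1/d<q<1/2$, and we take $\gamma=q(1+\log d)$.

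Let $a=2/(2m+1)$, so that $\rho\ge1+a$. Under $\mu$, the coordinates are independent copies of a symmetric variable $\xi$ on $\{\pm(k+\frac12)a:0\le k\le m\}$ with
$$\mathbb P\left(\xi\ge(k+\tfrac12)a\right)=q^k/2,\qquad 0\le k\le m.$$
Its extreme values are $\pm1$. A ball of radius less than $1$ omits one of them in each coordinate, so its mass is at most $(1-q^m/2)^d\le1/d<q$. This proves (a).

Given $u$, let $r=r(u)$ be the least radius with $\mu(B(u,r))\ge q$, and put $h(u)=\rho r(u)$. The function $r(u)$ is $1$-Lipschitz, and $1\le r\le\|u\|+1$. By minimality, $\mu\{z:\|u-z\|<r\}\le q$. It remains to show that $\mu\{z:\|u-z\|>\rho r\}\le q\log d$.

Let $t_i=\mathbb P(|\xi-u_i|>r)$. Since $\prod_i(1-t_i)\ge q$, we have $\sum_it_i\le\log(1/q)\le\log d$. Moreover, each interval $[u_i-r,u_i+r]$ has probability at least $q$. It therefore contains $a/2$ or $-a/2$, because an interval containing neither has probability at most $q/2$.

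By construction, $\mathbb P(\xi>b+a)\le q\,\mathbb P(\xi>b)$ for every $b\ge-a/2$. Applying this inequality and its mirror image at the two ends of the interval gives
$$\mathbb P(|\xi-u_i|>r+a)\le qt_i.$$
Since $r\ge1$, we have $\rho r\ge r+a$. A union bound over $i$ completes the proof. ∎

### B.2 One Objective with Infinitely Many Hard Scales

Choose $A\ge2$, depending only on $\rho$, with $\rho^{-1/4}\le1-1/A$ and $1+1/A\le\rho^{1/4}$. Put $\eta=\min\{1/A,\sqrt\gamma\}$. For $\|u\|>A$, redefine $h(u)=\sqrt\rho\,\|u\|$.

For $z\in[-1,1]^d$, let $g_z(u)$ be the point closest to $h(u)$ in the nonempty interval
$$\left[(1+\eta)\|u-z\|,\ (1-\eta)\rho\|u-z\|\right].$$
We use two properties of this definition.

- **(G1)** If $\|u\|>A$, then $g_z(u)=h(u)$. Indeed, $\|u-z\|/\|u\|\in[\rho^{-1/4},\rho^{1/4}]$, so the interval contains $\sqrt\rho\,\|u\|$.
- **(G2)** If $h(u)\in[\|u-z\|,\rho\|u-z\|]$, then $(1-\eta)h(u)\le g_z(u)\le(1+\eta)h(u)$.

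Take any $\ell_1\in(0,\eta/4]$, and set $\ell_{j+1}=\eta\ell_j/(4j)$. Let $Z_1,Z_2,\dots$ be independent with law $\mu$, and let $c_0$ be the center of $\mathcal X$. Define
$$c_j=c_{j-1}+\ell_jZ_j,\qquad x^*=\lim_jc_j,\qquad D_j=B(c_{j-1},2\ell_j/\eta).$$
Then
$$\|x^*-c_j\|\le2\ell_{j+1},\qquad D_{j+1}\subseteq B(c_j,\ell_j/2)\subseteq D_j\subseteq\mathcal X,$$
and $\bigcap_jD_j=\{x^*\}$. Write $u_j(x)=(x-c_{j-1})/\ell_j$. Define $y(x^*)=0$ and
$$y(x)=\begin{cases}(\sqrt\rho\,\|x-c_0\|)^\alpha,&x\notin D_1,\\[2pt] \left(\ell_j\,g_{Z_j}(u_j(x))\right)^\alpha,&x\in D_j\setminus D_{j+1}.\end{cases}$$

We compare $y$ with the benchmark function $y_j$ that equals $(\ell_jh(u_j(x)))^\alpha$ on $D_j$ and equals $y$ elsewhere. The benchmark depends only on $Z_1,\dots,Z_{j-1}$. It need not satisfy Assumption 1.

**Lemma 5.** *Every realization of $y$ satisfies Assumption 1. For every $j$, every $x$, and all values of $Z_1,\dots,Z_{j-1}$,*
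$$\mathbb E\left[(y(x)-y_j(x))^2\mid Z_1,\dots,Z_{j-1}\right]\le C_1\gamma\,\ell_j^{2\alpha}.$$

*Proof.* Put $D_0=\mathcal X$, and let $x\in D_j\setminus D_{j+1}$ with $j\ge0$. Then $\|x^*-c_j\|\le2\ell_{j+1}<\eta\|x-c_j\|$. Therefore
$$\|x-x^*\|\le(1+\eta)\|x-c_j\|\le y(x)^{1/\alpha}\le(1-\eta)\rho\|x-c_j\|\le\rho\|x-x^*\|,$$
which is Assumption 1.

For the second claim, write $u=u_j(x)$. The difference $y(x)-y_j(x)$ vanishes if $x\notin D_j$. It also vanishes if $\|u\|>A$, because then $x\notin D_{j+1}$ and (G1) applies.

In the remaining case, both values lie in $[0,(\rho(A+2)\ell_j)^\alpha]$. By Lemma 4, outside an event of probability at most $2\gamma$, we have $\|u-Z_j\|>1/2$ and the hypothesis of (G2) holds for $z=Z_j$. Then $x\notin D_{j+1}$ and $|y(x)-y_j(x)|\le C\eta\ell_j^\alpha$. The mean square is thus at most $C(\gamma+\eta^2)\ell_j^{2\alpha}$, and $\eta^2\le\gamma$. ∎

### B.3 Change of Measure

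Fix an algorithm. Let $\mathbb P$ be the joint law of $(Z_i)_{i\ge1}$, the seed $U$, and the observations when $Y(x)\sim\mathcal N(y(x),\sigma^2)$. Let $\mathbb P_j$ be the same law with $y_j$ in place of $y$.

Let $\mathcal F_n$ be generated by all the $Z_i$, the seed, and the first $n$ observations. Let $\mathcal G_{j,n}$ be generated by $Z_1,\dots,Z_{j-1}$, the seed, and the first $n$ observations. Define
$$F_{j,n}=\{\|\hat x_n-c_j\|>\ell_j/2\},\qquad\nu_{j,n}=C_1\gamma\,n\,\ell_j^{2\alpha}/\sigma^2.$$
Since $\|x^*-c_j\|\le\ell_j/4$,
$$y(\hat x_n)-y(x^*)>(\ell_j/4)^\alpha\quad\text{on }F_{j,n}.\tag{7}$$

**Lemma 6.** *Write $\nu=\nu_{j,n}$. The total variation distance between $\mathbb P$ and $\mathbb P_j$ on $\mathcal F_n$ is at most $\sqrt\nu/2$. If $G\in\mathcal G_{j,n}$ and $\mathbb P_j(G)\ge w>0$, then*
$$\mathbb P(G\cap F_{j,n})\ge\frac w2\exp\left(-\nu-\sqrt{2\nu/w}\right).$$

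*Proof.* Let $Y_t$ be the $t$-th observation, and put
$$\Delta_t=\frac{y(x_t)-y_j(x_t)}\sigma,\qquad V=\sum_{t\le n}\Delta_t^2,\qquad W=\sum_{t\le n}\Delta_t\,\frac{Y_t-y_j(x_t)}\sigma.$$
On $\mathcal F_n$, we have $d\mathbb P/d\mathbb P_j=e^{W-V/2}$.

Under $\mathbb P_j$, the sequence $(Z_i)_{i\ge j}$ is independent of $\mathcal G_{j,n}$. Lemmas 5 and 4(a) therefore give
$$\mathbb E_j[V\mid\mathcal G_{j,n}]\le\nu,\qquad\mathbb P_j(F_{j,n}\mid\mathcal G_{j,n})\ge1/2.$$
Also, $W$ is a sum of martingale differences, with $\mathbb E_jW=0$ and $\mathbb E_jW^2=\mathbb E_jV\le\nu$. The Kullback–Leibler divergence of $\mathbb P_j$ from $\mathbb P$ on $\mathcal F_n$ is thus at most $\nu/2$. Pinsker's inequality gives the first claim.

Let $E=G\cap F_{j,n}$, so that $\mathbb P_j(E)\ge\mathbb P_j(G)/2\ge w/2$. Then
$$\mathbb E_j[V\mid E]\le\frac{\nu\,\mathbb P_j(G)}{\mathbb P_j(E)}\le2\nu,\qquad\mathbb E_j\big[|W|\,\big|\,E\big]\le\sqrt{2\nu/w}.$$
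The second claim follows by applying Jensen's inequality to $\mathbb P(E)=\mathbb P_j(E)\,\mathbb E_j[e^{W-V/2}\mid E]$. ∎

### B.4 Proof of Theorem 1, Part 2

Set
$$n_j=\left\lfloor\frac{\sigma^2\log j}{2C_1\gamma\,\ell_j^{2\alpha}}\right\rfloor,\qquad F_j=F_{j,n_j}.$$
We show that, $\mathbb P$-almost surely, infinitely many $F_j$ occur. If not, there are a large $j_0$ and a number $w>0$ such that the events
$$G_j=\bigcap_{j_0\le i<j}F_i^c\ \in\ \mathcal G_{j,n_{j-1}}$$
satisfy $\mathbb P(G_j)\ge2w$ for all $j>j_0$.

Since $\ell_j/\ell_{j-1}\le1/(j-1)$, we have $\nu_{j,n_{j-1}}\le(j-1)^{-2\alpha}\log j\to0$. The first claim of Lemma 6 gives $\mathbb P_j(G_j)\ge w$ for all large $j$. Since $\nu_{j,n_j}\le\frac12\log j$, the second claim gives
$$\mathbb P(G_j\cap F_j)\ge\frac w2\,j^{-1/2}\exp\left(-\sqrt{(\log j)/w}\right).$$
These bounds have an infinite sum. But the events $G_j\cap F_j$ are disjoint, which is a contradiction.

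We have $\log n_j=\Theta(j\log j)$, so $\log\log n_j\sim\log j$. By (7), almost surely
$$\Lambda\ge4^{-\alpha}(2C_1\gamma)^{-1/2}\ge b_1\underline\Gamma^{1/2}.$$
By Fubini's theorem, there is a fixed value of $(Z_i)_{i\ge1}$ for which this holds with probability one over the seed and the noise. The corresponding problem is in $\mathcal C$ by Lemma 5. ∎

## Appendix C: Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* For the upper bound, use $\mathrm{Run}(j,\delta)$ with the least $j$ such that $(\rho2^{-j-1})^\alpha\le\epsilon$. The first term of (6) dominates when $\epsilon$ and $\delta$ are both small.

For the lower bound, take $\ell_1=4\epsilon^{1/\alpha}$ in Appendix B. Apply Lemma 6 with $j=1$, $w=1$, and $G$ the whole sample space. By (7), an algorithm meeting the guarantee with budget $n$ satisfies $\delta\ge\frac12\exp(-\nu-\sqrt{2\nu})$, where $\nu=16^\alpha C_1\gamma n\epsilon^2/\sigma^2$. For small $\delta$, this forces $\nu\ge\frac12\log(1/\delta)$. ∎

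*Proof of Proposition 1.* For the lower bound, take $z\in\{-1,1\}^d$ and a small $\ell>0$. Let the objective be $(\sqrt\rho\,\|x-c_0-\ell z\|)^\alpha$ on $B(c_0,A\ell)$ and $(\sqrt\rho\,\|x-c_0\|)^\alpha$ elsewhere. By the choice of $A$, these $2^d$ objectives satisfy Assumption 1. Any two differ by at most $C\ell^\alpha$, so under normal noise their pairwise divergences are at most $Cn\ell^{2\alpha}/\sigma^2$.

Choose $\ell$ so that this bound equals $(d\log2)/4$. By Fano's inequality, every estimator of a uniformly chosen $z$ errs with probability at least $1-\frac14-\frac1d\ge\frac14$. The minimizers are $2\ell$ apart, so the worst expected error is at least $\ell^\alpha/4\ge b_1\sigma\sqrt{d/n}$.

For the upper bound, first suppose that no answer is false. The $d$ single-coordinate questions in the proof of Lemma 1 then exclude one of $P_i^+,P_i^-$ for each $i$. This confines the target to a sub-ball of radius $\theta r$. After $J$ such rounds, return the center of the remaining ball.

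Using this strategy in place of Lemma 2 in the proof of Lemma 3(b) gives a $(T,1)$-halving procedure with $T\le Cd$. Its output always lies in $Q_0$, and hence within $2R$ of its input.

Use this procedure in steps $i=2,\dots,j$ of the run, and take $\delta'=4^{\alpha(i-j)}$ in each step $i\ge1$. For large $j$, (5) gives a cost of at most $C\sigma^2d\log(ed)\,4^{\alpha j}$. If the first failure is at step $i$, the final point is within $5\cdot2^{-i}$ of $x^*$. The expected error is therefore at most
$$C2^{-\alpha j}+C\sum_{i\le j}4^{\alpha(i-j)}2^{-\alpha i}\le C2^{-\alpha j}.$$
Taking the largest $j$ whose cost bound is at most $n$ completes the proof. ∎
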